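# CONVERGENCE CONDITIONS OF OPTIMAL ORDER FOR SECANT METHODS VIA ALPHA THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction and robust $\alpha$ theorems of Yakoubsohn and Kim for Secant maps of analytic functions require $\alpha<0.0441$ at the center of a ball of starting points. We find the exact constants of the contraction theorem and prove a robust $\alpha$ theorem for every $\alpha<\alpha_*=3-2\sqrt2$. Its radius, in units of $1/\gamma$, is explicit and has order $1/\log(1/(\alpha_*-\alpha))$. This order is optimal over the class of Banach spaces. In Hilbert spaces, and in each $L^p$ with $1<p\le2$, one positive radius serves for all $\alpha\le\alpha_*$. The bound $\alpha_*$ cannot be raised.

*AMS subject classification:* 65H10, 65J15. *Key words:* Alpha theory, Secant method, robust $\alpha$ theorem.

## 1. Introduction

Let $E$ and $F$ be real or complex Banach spaces. We study the equation

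$$f(x)=0\tag{1}$$

for an analytic map $f$ from an open subset of $E$ to $F$. Smale's alpha theory [2] certifies Newton's method for (1) from three numbers computed at one point:

$$\beta(f,x)=\|Df(x)^{-1}f(x)\|,\quad \gamma(f,x)=\sup_{k\ge2}\Big\|\frac{Df(x)^{-1}D^kf(x)}{k!}\Big\|^{\frac1{k-1}},\quad \alpha(f,x)=\beta(f,x)\gamma(f,x).$$

Yakoubsohn [11, 12] developed this theory for the Secant map

$$S_f(x,y)=x-([x,y]f)^{-1}f(x),\qquad [x,y]f=\int_0^1Df(x+s(y-x))\,ds.\tag{2}$$

The integral equals his series $\sum_{k\ge1}D^kf(x)(y-x)^{k-1}/k!$ within its radius of convergence.

A robust $\alpha$ theorem uses a bound $\alpha(f,\bar x)\le\alpha$ to certify all starting points within distance $u/\gamma(f,\bar x)$ of $\bar x$. Semilocal theorems such as those of [1, 8] concern one prescribed pair instead. Yakoubsohn's robust theorem allows $\alpha$ up to about $0.008$, as reported in [7]. Kim [7] changed the contraction constant in order to approach the range of Newton's method. However, the two papers share a condition that forces $\alpha<0.0441$. For Newton's method, balls of starting points are studied in [2, 4, 5], and Ferreira and Svaiter [5] allow $u<(\alpha_*-\alpha)/2$, where $\alpha_*=3-2\sqrt2\approx0.1716$.

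Our aim is to determine how large $\alpha$ and $u$ can be for the Secant map. We first compute the exact constants of the contraction theorem. They show that the ball can be guaranteed invariant only when $\alpha<0.067$. To pass this barrier, we compare each Secant sequence with the one started at $\bar x$. This proves convergence whenever $\alpha<\alpha_*$ and

$$u<R(\alpha):=\frac{1-\alpha+\Delta}{2\,(5+7\log C)},\qquad \Delta=\sqrt{1-6\alpha+\alpha^2},\quad C=\frac{1-\alpha}{\Delta}.\tag{3}$$

The radius $R(\alpha)$ decays only logarithmically as $\alpha\to\alpha_*$. Over all Banach spaces it is optimal up to an absolute factor. In Hilbert spaces and in $L^p$, $1<p\le2$, the decay disappears. We also show that at $\alpha=0$ the worst-case ball of convergence is strictly larger for the Secant method than for Newton's method.

Section 2 contains the basic estimates, and Section 3 recalls Newton's method for comparison. Section 4 proves the contraction and robust $\alpha$ theorems. Section 5 treats the optimal size of the ball, and Section 6 concludes.

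## 2. Basic Analysis

Throughout, $Df(\bar x)$ is invertible, $0<\gamma=\gamma(f,\bar x)<\infty$, and $\alpha(f,\bar x)\le\alpha$. The map $f$ equals its Taylor series on the open ball of radius $1/\gamma$ about $\bar x$. Derivatives carry the multilinear operator norm, and $B(x,r)$ is the closed ball. Let

$$\psi(r,s)=2(1-r)(1-s)-1,\qquad\Psi(u)=\psi(u,u)=1-4u+2u^2.$$

**Definition 2.1.** Let $\lambda_0=\lambda_1=1$, $\lambda_{n+1}=\lambda_n+\lambda_{n-1}$ and $\lambda=(1+\sqrt5)/2$. The *Secant sequence* of $(x_0,x_1)$ is $x_{n+1}=S_f(x_{n-1},x_n)$. The pair is an *approximate zero* with associated zero $\xi$ if $f(\xi)=0$, the sequence is defined, and

$$\|x_n-\xi\|\le2^{1-\lambda_n}\max(\|x_0-\xi\|,\|x_1-\xi\|)\quad\text{for all }n.$$

Replacing $f$ by $x\mapsto\gamma Df(\bar x)^{-1}f(\bar x+x/\gamma)$ conjugates the Secant map. In all proofs we therefore take $\bar x=0$, $\gamma=1$ and

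$$f(x)=x-G(x),\qquad G(x)=G(0)+\sum_{k\ge2}A_kx^k,\qquad\|G(0)\|\le\alpha,\quad\|A_k\|\le1.$$

As in Wang and Han [9], we compare $G$ with $g(t)=\alpha+t^2/(1-t)$. Write $G[x,y]=[x,y]G$ and

$$G[x,y,z]=\int_{s_1,s_2\ge0,\ s_1+s_2\le1}D^2G\big(s_1x+s_2y+(1-s_1-s_2)z\big)\,ds_1ds_2.$$

Both are symmetric in their nodes, and

$$G(y)-G(x)=G[x,y](y-x),\qquad G[z,y]-G[x,y]=G[x,y,z](z-x,\cdot).$$

**Lemma 2.2.** *Let $\|x\|\le r$, $\|y\|\le s$, $\|z\|\le t$ with $r,s,t<1$. Then*

$$\|G[x,y]\|\le g[r,s]=\frac1{(1-r)(1-s)}-1,\qquad\|G[x,y,z]\|\le g[r,s,t]=\frac1{(1-r)(1-s)(1-t)}.$$

*If $\psi(r,s)>0$, then $\|(I-G[x,y])^{-1}\|\le(1-r)(1-s)/\psi(r,s)$ and*

$$(I-G[x,y])(S_f(x,y)-z)=-f(z)-G[x,y,z](z-x,z-y).\tag{4}$$

*If $x''=S_f(x,x')$ and $y''=S_f(y,y')$ are defined, then*

$$(I-G[x,x'])(x''-y'')=G[x,y,x'](x-y,y''-x')+G[y,y',x'](x'-y',y''-y).\tag{5}$$

*Proof.* The bounds follow by integrating $\|D^kG(x)\|\le g^{(k)}(\|x\|)$ and using the Neumann series.

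The expression $L_z(x,y)=f(y)+(I-G[x,y])(z-y)$ is symmetric in $x,y$. It equals minus the left side of (4), and

$$L_z(\tilde x,y)-L_z(x,y)=G[x,\tilde x,y](x-\tilde x,z-y).$$

Taking $\tilde x=z$ gives (4), since $L_z(z,y)=f(z)$. For (5), take $z=y''$, note that $L_z(y,y')=0$, and change one node at a time. ∎

In particular, for a zero $\xi$ with $\|\xi\|<1$ and $\psi(r,s)>0$,

$$\|S_f(x,y)-\xi\|\le\frac{\|x-\xi\|\,\|y-\xi\|}{(1-\|\xi\|)\,\psi(r,s)}.\tag{6}$$

For $0\le\alpha\le\alpha_*$, put $t_*=(1+\alpha-\Delta)/4\le1-\sqrt2/2$ and $\nu_\pm=(3-\alpha\pm\Delta)/2$. Then $\nu_+\nu_-=2$ and $1-t_*=1/\nu_-$. Let $t_n$ be the Secant sequence of $t-g(t)$ with $t_0=t_1=0$, and set

$$\tau_n=1-t_n,\qquad U_n=\nu_+-1/\tau_n,\qquad\ell_n=\tau_n^2U_n,\qquad D_n=1-g[t_{n-1},t_n],$$

$$P_n=U_{n+1}/U_n,\qquad Q_n=U_{n+1}/U_{n-1},\qquad\omega_n=P_n+Q_n-1.$$

**Lemma 2.3.** *The sequence $t_n$ is nondecreasing with limit $t_*$, and $0<U_n\le U_0=(1-\alpha+\Delta)/2\le1$. Also $P_n\ge1/2$, the numbers $\omega_n\in[0,1]$ are nondecreasing, and*

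$$\begin{gathered}D_n=\frac{\psi(t_{n-1},t_n)}{\tau_{n-1}\tau_n}=\frac{U_{n-1}U_n}{\tau_{n+1}U_{n+1}},\\ t_{n+1}-t_n=\tau_n\tau_{n+1}U_n(1-P_n),\qquad t_{n+1}-t_{n-1}=\tau_{n-1}\tau_{n+1}U_{n-1}(1-Q_n).\end{gathered}\tag{7}$$

*If $\alpha=\alpha_*$, then $U_n=U_0/\lambda_n$. If $\alpha<\alpha_*$, define $\theta\in(0,\infty]$ by $\coth\theta=C$ and put $q_n=e^{-2\lambda_n\theta}$. Then*

$$\begin{gathered}U_n=\frac\Delta{1-q_n},\qquad1-P_n=q_nQ_n,\qquad1-Q_n=q_{n-1}P_n,\\ 2/\omega_n=\coth\lambda_{n-1}\theta+\coth\lambda_n\theta.\end{gathered}\tag{8}$$

*Proof.* Formula (4) with $z=0$ gives $t_{n+1}=(\alpha\tau_{n-1}\tau_n-t_{n-1}t_n)/\psi(t_{n-1},t_n)$. With $\nu_n=1/\tau_n$ and $M_n=3-\alpha-\nu_{n-1}-\nu_n=U_{n-1}+U_n-\Delta$, this becomes

$$\nu_{n+1}=\frac{2-\nu_{n-1}\nu_n}{M_n}=\frac{D_n}{M_n},\qquad\nu_\pm-\nu_{n+1}=\frac{(\nu_\pm-\nu_{n-1})(\nu_\pm-\nu_n)}{M_n}.$$

By induction $U_n>0$, $U_n\ge\Delta$ and $U_{n+1}\le U_n$. Moreover $P_n=U_{n-1}/M_n$, $Q_n=U_n/M_n$ and $\omega_n=\Delta/M_n$.

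If $\Delta=0$, then $1/U_{n+1}=1/U_n+1/U_{n-1}$. If $\Delta>0$, the ratios $q_n=(U_n-\Delta)/U_n$ satisfy $q_{n+1}=q_{n-1}q_n$ and $q_0=q_1=(C-1)/(C+1)$. The remaining assertions follow by substitution. ∎

The next lemma is the classical majorant argument; compare [8, 9].

**Lemma 2.4.** *Let $\alpha\le\alpha_*$, with $f$ normalized as above. The Secant sequence $y_n$ of $(0,0)$ is defined and satisfies $\|y_{n+1}-y_n\|\le t_{n+1}-t_n$. It converges to a zero $\xi$, and $\|\xi-y_n\|\le t_*-t_n$. If $\alpha<\alpha_*$, then $\xi$ is the only zero in $B(0,1-\sqrt2/2)$.*

*Proof.* We have $\|y_2\|\le\alpha=t_2$. Inductively, (4) with $z=y_n$ and its scalar version give

$$\|f(y_n)\|\le g[t_{n-2},t_{n-1},t_n](t_n-t_{n-2})(t_n-t_{n-1})=g(t_n)-t_n.$$

Hence $\|y_{n+1}-y_n\|\le(g(t_n)-t_n)/D_n=t_{n+1}-t_n$, and $f(y_n)\to0$. If $\alpha<\alpha_*$ and $\xi'$ is a zero in the stated ball, then $\psi(t_*,\|\xi'\|)>0$. So $[\xi,\xi']f$ is invertible and $\xi'=\xi$. ∎

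From now on $\xi$ denotes this zero, also in the original coordinates.

## 3. Convergence of Newton Maps

The following results serve only for comparison. The second assertion is [5, Theorem 2.1] with the majorant $g(t)-t$.

**Theorem 3.1.** [9, 5] *If $\alpha\le\alpha_*$, Newton's method converges from $\bar x$ to a zero of $f$. If $0<\alpha<\alpha_*$, it converges to that zero from every $x$ with $\gamma\|x-\bar x\|<(\alpha_*-\alpha)/2$.*

At $\alpha=0$, Newton's method converges when $\gamma\|x-\bar x\|<(5-\sqrt{17})/4=0.2192\ldots$ [2]. This radius cannot be increased for analytic maps. On $\mathbb R^3$ with the $\ell^1$ norm and indices modulo 3, take $G(0)=0$ and define symmetric $A_k$ by

$$A_k(e_i,\dots,e_i)=-e_{i+1},\qquad A_k(e_i,\dots,e_i,e_{i+1})=e_{i+1},$$

with all other values on basis vectors zero. Then $\gamma=1$, and Newton's map sends $ue_i$ to $(u^2/\Psi(u))e_{i+1}$. At $u=(5-\sqrt{17})/4$ this is a cycle.

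## 4. Secant Iteration

The theorems of Yakoubsohn, as stated in [7, Theorems 4.1, 4.2], and those of Kim [7, Theorems 4.5, 4.6] all require at least

$$\frac{(1-u)^2\alpha+u^2(3-2u)}{\Psi(u)}\le u.\tag{9}$$

For $0<u<1-\sqrt2/2$, this says $\alpha\le u(1-7u+4u^2)/(1-u)^2$. The right side has maximum $0.04407\ldots$ and is negative for $u\ge0.157$. So (9) forces $\alpha<0.0441$ and $u<0.157$, although a larger range of $\alpha$ is read from the plots in [7].

We begin with the exact form of the contraction theorem.

**Theorem 4.1.** (Contraction) *Let $0<u<1-\sqrt2/2$, $B=B(\bar x,u/\gamma)$ and*

$$r=\frac{(1-u)^2\alpha+u^2}{\Psi(u)},\qquad c=\frac{(1-u)\alpha+u(1-2u)}{\Psi(u)^2}.$$

1. *$S_f$ maps $B\times B$ into $B(\bar x,r/\gamma)$.*
2. *On $B\times B$, $\|S_f(x,y)-S_f(x',y')\|\le c\,(\|x-x'\|+\|y-y'\|)$.*
3. *If $r\le u$, then $f$ has exactly one zero $\xi$ in $B$, and every Secant sequence started in $B$ satisfies*
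$$\|x_n-\xi\|\le c^{\lambda_n-1}\max(\|x_0-\xi\|,\|x_1-\xi\|).$$
*If also $c\le1/2$, every pair in $B$ is an approximate zero.*

*For each $\alpha$ and $u$, the constants in 1 and 2 are the smallest possible.*

*Proof.* Part 1 follows from (4) with $z=0$. By (5), the Lipschitz constant in either variable is at most

$$\frac{(1-u)^2}{\Psi(u)}\cdot\frac{r+u}{(1-u)^3}=c.$$

If $r\le u$, then $\alpha\le u(1-5u+2u^2)/(1-u)^2<u(1-2u)/(1-u)$, that is, $g(u)<u$. Hence $\alpha<\alpha_*$ and $t_*<u$, and Lemma 2.4 gives the unique zero. From $g(t_*)=t_*$ we obtain

$$(1-t_*)\Psi(u)^2c=t_*(1-2t_*)(1-u)+u(1-2u)(1-t_*)\ge(t_*+u)\Psi(u).$$

Thus $K=1/((1-t_*)\Psi(u))$ satisfies $K(t_*+u)\le c$. Put $d=\max(\|x_0-\xi\|,\|x_1-\xi\|)\le t_*+u$. By (6) and induction, $K\|x_n-\xi\|\le(Kd)^{\lambda_n}$, which proves 3.

Finally, the scalar function $f(x)=\alpha+x-x^2/(1-x)$ has $S_f(x,y)=-(\alpha(1-x)(1-y)+xy)/\psi(x,y)$. So $S_f(u,u)=-r$ and $\partial_xS_f(u,u)=-c$. ∎

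For example, $\alpha=0.066$ and $u=0.12$ give $r<u$ and $c<1/2$. However, $r\le u$ forces $\alpha<0.067$, so for larger $\alpha$ the iterates must be allowed to leave the ball. In normalized coordinates, we measure their deviation from $y_n$ by

$$\rho_n=(x_n-y_n)/\ell_n.$$

**Lemma 4.2.** *Let $\alpha\le\alpha_*$ and $\|\rho_{n-1}\|,\|\rho_n\|\le\mu\le1/5$. Then $\psi(\|x_{n-1}\|,\|x_n\|)\ge\psi(t_{n-1},t_n)/5$, the point $x_{n+1}$ is defined, and*

$$\|\rho_{n+1}\|\le\mu\,\Phi(\omega_n,\mu)\le\frac\mu{1-3\mu},\qquad\Phi(\omega,\mu)=\frac{1-\omega+\mu}{1-2(1+\omega)\mu}.$$

*Proof.* Use no prime, one prime and two primes for the indices $n-1,n,n+1$. Put $s=\mu\ell$ and $s'=\mu\ell'$. Then $\|x\|\le t+s$ and $\|x'\|\le t'+s'$. By (7),

$$\begin{aligned}\psi(t+s,t'+s')&\ge\psi(t,t')-2s\tau'-2s'\tau\\&=\psi(t,t')\big(1-2\mu\tau''(\tau P_n+\tau'Q_n)\big)\ge\psi(t,t')\big(1-2(1+\omega_n)\mu\big).\end{aligned}$$

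The last factor is at least $1/5$. Using (5), then $\tau'\le\tau$, and then (7), we get

$$\begin{aligned}\psi(t+s,t'+s')\|x''-y''\|&\le\frac{s(t''-t'+s')}\tau+\frac{s'(t''-t)(\tau-s)}{\tau\tau'}\\&\le\frac{s(t''-t')}\tau+\frac{s'(t''-t)}{\tau'}+\frac{ss'\tau''}{\tau\tau'}\\&=\psi(t,t')\,\ell''\mu\,(2-P_n-Q_n+\mu).\end{aligned}$$

This gives the first bound on $\|\rho_{n+1}\|$. The derivative $\partial_\omega\Phi$ has the sign of $-1+4\mu+2\mu^2<0$. Therefore $\Phi\le(1+\mu)/(1-2\mu)\le1/(1-3\mu)$. ∎

Thus $1/\mu$ falls by at most 3 in each step. The next proof shows that only $O(1+\log C)$ steps incur this loss.

**Theorem 4.3.** (Robust $\alpha$ theorem) *Let $0\le\alpha<\alpha_*$ and $0<u<R(\alpha)$, with $R$ as in (3). For all $x_0,x_1\in B(\bar x,u/\gamma)$, the Secant sequence is defined, converges to $\xi$, and satisfies*

$$\|x_{n+1}-\xi\|\le\frac{10\gamma}\Delta\|x_n-\xi\|\,\|x_{n-1}-\xi\|.\tag{10}$$

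*There is $n_0$, depending only on $\alpha$ and $u$, such that $\gamma\|x_{n_0+k}-\xi\|\le2^{-\lambda_k}$ for all $k\ge0$.*

*Proof.* We first find $N\ge1$ with

$$3N-1+3/\omega_N\le5+7\log C.\tag{11}$$

If $C\le4.4$, take $N=1$. Then (11) reads $3(C-1)\le7\log C$. This holds at $C=1$ and $C=4.4$, and between them by concavity.

If $C>4.4$, choose $N$ with $a=\lambda^{N-1}/C\in[0.47,0.47\lambda)$. Since $\lambda_n\ge\lambda^{n-1}$ and $\theta\ge1/C$, formula (8) bounds the left side of (11) by

$$2+\frac{3\log C}{\log\lambda}+\Big[\frac{3\log a}{\log\lambda}+\frac32\Big(\coth\frac a\lambda+\coth a\Big)\Big].$$

The bracket is convex in $\log a$, with endpoint values $4.02\ldots$ and $4.05\ldots$. So the sum is below $6.1+6.24\log C\le5+7\log C$.

Define $1/\mu_n=U_0/u-3(n-1)$ for $1\le n\le N$. By (3) and (11),

$$1/\mu_N>2+3/\omega_N\ge5.$$

Lemma 4.2 gives $\|\rho_{n-1}\|,\|\rho_n\|\le\mu_n$ for $n\le N$. The strict inequality above is equivalent to $\sigma:=\Phi(\omega_N,\mu_N)<1$. Since $\Phi$ decreases in $\omega$ and increases in $\mu$, induction gives

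$$\|\rho_{n+1}\|\le\sigma\max(\|\rho_{n-1}\|,\|\rho_n\|)\qquad(n\ge N).$$

Hence $\|x_n-\xi\|\le\|\rho_n\|+t_*-t_n\to0$, at a rate depending only on $\alpha$ and $u$.

We have $(1-t_*)\Psi(t_*)=\Delta/\nu_-^2\ge\Delta/2$, so (6) and Lemma 4.2 give (10). Choose $n_0$ so that $10\|x_n-\xi\|/\Delta\le1/2$ for $n=n_0,n_0+1$, and iterate (10). ∎

At $\alpha=0$ the Secant method does better than the optimal Newton radius of Section 3, because two consecutive steps contain one term with opposite signs.

**Proposition 4.4.** *If $f(\bar x)=0$, every Secant sequence started in $B(\bar x,0.22/\gamma)$ converges to $\bar x$.*

*Proof.* Put $s_0=s_1=0.22$. By (6), $\|x_2\|\le s_2=0.22325$ and $\|x_3\|\le s_3=0.232$. By (4),

$$x_{n+1}=G[x_{n-1},x_n]x_{n+1}-G[x_{n-1},x_n,0](x_{n-1},x_n).$$

Expand this into terms $\pm A_k(x_{i_1},\dots,x_{i_k})$ and bound each by $s_{i_1}\cdots s_{i_k}$. For $n=1,2$ these bounds sum to at most $s_{n+1}$. The term $A_2(x_1,x_2)$ occurs in $x_2$ and $x_3$ with opposite signs. Hence $\|x_2+x_3\|\le s_2+s_3-2s_1s_2$.

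The lowest order term of $G[x_2,x_3]$ is $A_2(x_2+x_3,\cdot)$, so $\|G[x_2,x_3]\|\le g[s_2,s_3]-2s_1s_2$. Therefore

$$\|x_4\|\le\frac{s_2s_3}{\psi(s_2,s_3)+2s_1s_2(1-s_2)(1-s_3)}<0.206.$$

Now (6) gives $\|x_5\|<0.218$. Since $0.218<\Psi(0.218)$, it also gives convergence. ∎

We now compare the conditions. The table lists rounded suprema of the admissible $u$.

| $\alpha$ | Condition (9) | Theorem 4.1, $r\le u$ | Newton, Theorem 3.1 | Theorem 4.3 |
|---|---|---|---|---|
| $0$ | 0.16 | 0.22 | 0.086 | 0.20 |
| $0.04$ | 0.11 | 0.18 | 0.066 | 0.16 |
| $0.10$ | none | none | 0.036 | 0.10 |
| $0.17$ | none | none | 0.00079 | 0.023 |
| $\alpha_*-10^{-10}$ | none | none | $5\cdot10^{-11}$ | 0.0053 |

Since $R$ is decreasing and $R(0.0441)>0.157$, Theorem 4.3 covers every pair $(\alpha,u)$ allowed by (9). As $\alpha\to\alpha_*$,

$$R(\alpha)\sim\frac{2(\sqrt2-1)}{7\log(1/(\alpha_*-\alpha))}.$$

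For $\alpha>\alpha_*$ no such theorem exists, because $t-g(t)$ then has no zero in $(-1,1)$.

## 5. Size of the Ball

We first show that the logarithm is necessary in general Banach spaces. Let $V$ be the space of finite real Borel measures on $[0,\infty)$ with the total variation norm. Let $\delta$ be the unit mass at $0$, and let $\sigma_D=De^{-Ds}ds$. The following lemma is a form of the Gurariy–Macaev theorem on lacunary systems [6]; we include a proof.

**Lemma 5.1.** *There is an absolute constant $A$ with the following property. If $D_1,\dots,D_N>0$ and $D_{k+1}\le\frac{15}{16}D_k$, there are functionals $\varphi_0,\dots,\varphi_N$ on $V$, biorthogonal to $\delta,\sigma_{D_1},\dots,\sigma_{D_N}$, with $\sum_k|\varphi_k(w)|\le A\|w\|$.*

*Proof.* Let $\Omega$ be the closed sector $|\arg\zeta|\ge\pi/4$, and put

$$B_k(\zeta)=\prod_{j\ne k}\frac{D_j+\zeta}{D_j-\zeta},\qquad H_k(\zeta)=\frac{B_k(\zeta)}{B_k(-D_k)}\,\frac{8D_k^2}{(D_k-\zeta)^3}.$$

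On $\Omega$, the $j$th factor of $B_k$ has modulus at most $1+3\min(|\zeta|/D_j,D_j/|\zeta|)$. Also $|B_k(-D_k)|\ge\prod_{i\ge1}\big(\frac{1-(15/16)^i}{1+(15/16)^i}\big)^2>0$. Hence $H_k(\zeta)=O(D_k^2/(D_k+|\zeta|)^3)$ on $\Omega$, with an absolute constant.

With $\partial\Omega$ positively oriented, define

$$h_k(s)=\operatorname{Re}\frac1{2\pi i}\int_{\partial\Omega}e^{-s\zeta}H_k(\zeta)\,d\zeta.$$

Cauchy's theorem gives $h_k(0)=0$. Fubini's theorem and the residue theorem give $\int h_k\,d\sigma_{D_j}=D_jH_k(-D_j)$, which is $1$ for $j=k$ and $0$ otherwise.

On $\partial\Omega$ we have $|e^{-s\zeta}|=e^{-s|\zeta|/\sqrt2}$ and $|e^{-s\zeta}-1|\le s|\zeta|$. Therefore $h_k(s)=O(\min(sD_k,1/(sD_k)))$, and $\sum_k|h_k(s)|=O(1)$. Take $\varphi_k(w)=\int h_k\,dw$ for $k\ge1$, and $\varphi_0(w)=w(\{0\})$. ∎

**Theorem 5.2.** (Optimal order) *There is an absolute constant $K$ with the following property. For every $0\le\alpha<\alpha_*$ there are a real Banach space, an analytic $f$ with $\gamma(f,0)=1$ and $\alpha(f,0)=\alpha$, and distinct $x_0,x_1\in B(0,KR(\alpha))$ whose Secant sequence meets a noninvertible divided difference.*

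*Proof.* If $C$ is below a fixed constant, take $f(t)=t-g(t)$, $x_0=0$ and $x_1=1/2$. So assume that $C$ is large.

Let $J$ be the largest index with $\lambda_J\theta\le1/2$. Then $\lambda^{J+1}>1/(2\theta)\ge C/4$, so $J-2\ge\log C$. Put

$$\kappa=A^{-2},\qquad u=\frac{48}{\kappa(J-2)}=O(R(\alpha)).$$

*Step 1: the map.* Let $E=\mathbb R\times V$ with norm $|t|+\|w\|$, and let $\Lambda w=\sigma_1*w$. For a symmetric bilinear form $\Gamma$ on $V$ of norm at most 1, to be chosen below, put

$$f(t,w)=\big(t-g(t),\ w-\Lambda[g'(t)w+\Gamma(w,w)\delta]\big),\qquad|t|<1.$$

The coefficient $A_k$ sends $(s_1,w_1),\dots,(s_k,w_k)$ to $\big(\prod_is_i,\ \Lambda\sum_iw_i\prod_{j\ne i}s_j\big)$, with the extra term $(0,\Gamma(w_1,w_2)\sigma_1)$ when $k=2$. Thus $\|A_k\|=1$, so $\gamma(f,0)=1$ and $\alpha(f,0)=\alpha$.

Consider points $x_n=(t_n,w_n)$. By (2), the Secant equation $f(x_n)+[x_{n-1},x_n]f\,(x_{n+1}-x_n)=0$ holds in the first coordinate. In the second it reads

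$$(I-(1-D_n)\Lambda)w_{n+1}=\Lambda\big[a_nw_{n-1}+b_nw_n+\big(\Gamma(w_{n-1}+w_n,w_{n+1})-\Gamma(w_{n-1},w_n)\big)\delta\big],\tag{12}$$

where, by (7),

$$\begin{aligned}a_n&=g[t_{n-1},t_{n-1},t_n](t_{n+1}-t_n)=D_n(1-P_n)\ell_{n+1}/\ell_{n-1}>0,\\ b_n&=g[t_{n-1},t_n,t_n](t_{n+1}-t_{n-1})=D_n(1-Q_n)\ell_{n+1}/\ell_n>0.\end{aligned}$$

The Laplace transform of $\sigma_D$ is $D/(D+\zeta)$, so

$$(I-(1-D)\Lambda)\sigma_D=D\sigma_1.\tag{13}$$

*Step 2: a scalar recurrence.* Let $\kappa_1=0$ and $\kappa_n=\kappa$ for $n\ge2$. Starting from $m_0=u/2$ and $m_1=u$, define

$$(D_n-\kappa_nm_{n-1})m_{n+1}=a_nm_{n-1}+b_nm_n\tag{14}$$

as long as $\kappa_nm_{n-1}<D_n$. Let $N\ge2$ be the first index at which this inequality fails. We claim that $N\le J$.

Put $\chi_n=2\lambda_n\theta q_n/(1-q_n)\le1$. By (8), $\chi_{n+1}=(1-P_n)\chi_{n-1}+(1-Q_n)\chi_n$. For $n\le J$ we have $q_{n-1}\ge1/e$ and $\chi_{n-1}\ge1/2$. Since $\tau_j\ge1/\sqrt2$ and $P_n\ge1/2$, formulas (7) and (8) give

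$$\frac{\chi_{n-1}\ell_{n-1}}{D_n}=\chi_{n-1}\tau_{n-1}^2\tau_{n+1}P_n\ge\frac1{12},\qquad1-\frac{D_{n+1}}{D_n}=\frac{\tau_{n+1}}{\tau_n}q_{n-1}P_n^2\ge\frac1{16}.\tag{15}$$

Suppose $N>J$. Put $z_n=m_n/(\chi_n\ell_n)$ and $\mu_n=\min(z_{n-1},z_n)$. By (14), $(1-\kappa_nm_{n-1}/D_n)z_{n+1}$ is a convex combination of $z_{n-1}$ and $z_n$. Hence $\mu_n$ is nondecreasing, and (15) gives $1/z_{n+1}\le1/\mu_n-\kappa/12$ for $2\le n\le J$. Thus $1/\mu_{n+2}\le1/\mu_n-\kappa/12$ for $2\le n<J$. Summing over even $n$ yields

$$0<\frac2u-\frac{\kappa(J-2)}{24}=0,$$

a contradiction. So $N\le J$, and by (15) Lemma 5.1 applies to $D_1,\dots,D_N$.

*Step 3: the orbit.* Put $w_0=m_0\delta$, $w_1=m_1\delta$ and

$$w_{n+1}=D_n^{-1}\sigma_{D_n}*\big(a_nw_{n-1}+b_nw_n+\kappa_nm_{n-1}m_{n+1}\delta\big),\qquad1\le n<N.\tag{16}$$

By (14), $w_n$ is a positive measure of mass $m_n$. Let $v_n=w_n/m_n$ for $1\le n\le N$, and let $v_{N+1}=\sigma_{D_N}$.

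We claim that each of $\delta,\sigma_{D_1},\dots,\sigma_{D_N}$ is a convex combination of the $v_n$. Only $\sigma_{D_k}$ with $k<N$ needs proof. For $1\le n\le k$, the Laplace transform of (16) gives

$$(\zeta+D_k)\hat w_{n+1}=-(D_n-D_k)\hat w_{n+1}+(\text{a nonnegative combination of }\hat w_1,\dots,\hat w_n).$$

Start with $w=w_{k+1}$. Add nonnegative multiples of $w_k,w_{k-1},\dots,w_2$ in turn, so as to cancel the coefficients of $\hat w_k,\dots,\hat w_2$ in $(\zeta+D_k)\hat w$. This is possible because $D_n>D_k$ for $n<k$. At the end $(\zeta+D_k)\hat w$ is constant, so $w$ is a positive multiple of $\sigma_{D_k}$. Comparing masses proves the claim.

*Step 4: the form $\Gamma$.* Let $(c_{kn})$, with $0\le k\le N$ and $1\le n\le N+1$, be the coefficients of these convex combinations. This square matrix is invertible, since $\delta,\sigma_{D_1},\dots,\sigma_{D_N}$ are linearly independent. Hence the functionals $\pi_n=\sum_kc_{kn}\varphi_k$ are biorthogonal to the $v_n$. Since each row is a probability vector, $\sum_n|\pi_n(w)|\le A\|w\|$.

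Put $\kappa'_n=\kappa$ for $n<N$ and $\kappa'_N=D_N/m_{N-1}\le\kappa$, and define

$$\Gamma(w,w')=\sum_{n=2}^N\kappa'_n\big(\pi_{n-1}(w)\pi_{n+1}(w')+\pi_{n+1}(w)\pi_{n-1}(w')\big).$$

Then $\|\Gamma\|\le\kappa A^2=1$. For $1\le n<N$, the $\Gamma$ terms in (12) add up to $\kappa_nm_{n-1}m_{n+1}$. So (12) holds, by (13) and (16).

Unless an earlier divided difference is noninvertible, $x_0,\dots,x_N$ are therefore the Secant iterates, with $\|x_0\|,\|x_1\|\le u$. Finally,

$$[x_{N-1},x_N]f\,(0,\sigma_{D_N})=\big(0,\ (D_N-\Gamma(w_{N-1}+w_N,v_{N+1}))\sigma_1\big)=0.\qquad∎$$

This behavior is impossible if the norm is sufficiently convex and smooth. Regard $E$ as a real space. Suppose that for each $x$ there is $J_x\in E^*$ with $\|J_x\|=\|x\|$ and $J_x(x)=\|x\|^2$, and that

$$\begin{aligned}\|x+v\|^2&\ge\|x\|^2+2J_x(v)+c_E\|v\|^2&&\text{for all }x,v,\\ \|x+v\|&\le1+J_x(v)+C_E\|v\|^s&&\text{for }\|x\|=1\text{ and all }v,\end{aligned}\tag{17}$$

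where $c_E,C_E>0$ and $1<s\le2$. Hilbert spaces satisfy (17) with $c_E=1$, $C_E=1/2$ and $s=2$. The spaces $L^p$, $1<p\le2$, satisfy it with $c_E=p-1$ and $s=p$ [10].

**Theorem 5.3.** (Uniform robust $\alpha$ theorem) *Let $E$ satisfy (17). There is $u_E>0$, depending only on $c_E,C_E,s$, such that whenever $\alpha(f,\bar x)\le\alpha_*$, every Secant sequence started in $B(\bar x,u_E/\gamma)$ is defined and converges to $\xi$.*

*Proof.* Take $\alpha=\alpha_*$. Implied constants depend only on $c_E,C_E,s$. Put $P=\lambda^{-1}$ and $Q=\lambda^{-2}$, so that $P+Q=1$. Lemma 2.3 gives, for $n\ge1$,

$$t_*-t_n\le\ell_n\asymp\lambda^{-n},\qquad\ell_{n+1}\le\tfrac23\ell_n,\qquad P_n=P+O(\ell_n),\qquad Q_n=Q+O(\ell_n).$$

Write $\xi=(t_*-\eta)e$ with $\|e\|=1$ and $0\le\eta\le t_*$. Put

$$\varphi=J_e,\qquad H=D^2G(t_*e)/g''(t_*),\qquad\varepsilon_n=\ell_n+\eta/\ell_n.$$

Then $\|H\|\le1$. The first inequality in (17) implies

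$$c_E\|z-x\|^2\le2J_x(x-z)\quad\text{whenever }\|z\|\le\|x\|.\tag{18}$$

In Steps 1 and 2, assume that $n\ge3$, $\eta\le\ell_n$, and $\|\rho_m\|\le\mu\le1/5$ for all $m\le n+1$.

*Step 1: the rescaled recurrence.* The nonnegative numbers $t_{m+1}-t_m-\varphi(y_{m+1}-y_m)$ sum to $\eta$. So (18) gives

$$y_{m+1}-y_m=(t_{m+1}-t_m)\big(e+O(\varepsilon_n^{1/2})\big),\qquad m=n-1,n.\tag{19}$$

The points $x_m,y_m$ with $n-3\le m\le n+1$ lie within $O(\ell_n)$ of $t_*e$. They also lie in $B(0,1/2)$, where $D^2G$ and $D^3G$ are bounded. Hence (5) gives

$$\rho_m-DG(t_*e)\rho_m=O(\mu\ell_n),\qquad m=n-1,n,n+1.$$

Let $L_k=A_k(e,\dots,e,\cdot)$, so $\|L_k\|\le1$. Since $g'(t_*)=1$, both

$$DG(t_*e)=\sum_{k\ge2}kt_*^{k-1}L_k\qquad\text{and}\qquad H(e,\cdot)=\sum_{k\ge2}\frac{k(k-1)t_*^{k-2}}{g''(t_*)}L_k$$

are convex combinations. Apply $J_{\rho_m}$ to $\rho_m-DG(t_*e)\rho_m$ and use (18) term by term. This gives $\|L_k\rho_m-\rho_m\|=O(\mu\ell_n^{1/2}t_*^{-k/2})$. Summing with the second set of weights,

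$$H(e,\rho_m)=\rho_m+O(\mu\varepsilon_n^{1/2}),\qquad m=n-1,n,n+1.\tag{20}$$

Let $T=G[y_{n-1},y_n]$, so $\|T\|\le1-D_n$. In (5), express $G[x_{n-1},x_n]-T$ by second divided differences. Every second divided difference that occurs equals $2\sqrt2H+O(\ell_n)$. Divide by $D_n\ell_{n+1}=2\sqrt2\,\ell_{n-1}\ell_n(1+O(\ell_n))$ and use (7), (19) and (20). The result is

$$D_n^{-1}(I-T)\rho_{n+1}=P\rho_n+Q\rho_{n-1}+H(Q\rho_n+P\rho_{n-1},\rho_{n+1})-H(\rho_{n-1},\rho_n)+O(\mu\varepsilon_n^{1/2}).$$

With $\rho=\rho_{n+1}$, $a=\rho-\rho_n$, $b=\rho-\rho_{n-1}$ and $v=Pa+Qb$, this is

$$D_n^{-1}(I-T)\rho=\rho-v+H(\rho,v)-H(a,b)+O(\mu\varepsilon_n^{1/2}).\tag{21}$$

*Step 2: an almost decreasing quantity.* We use a numerical range argument familiar from unital normed algebras [3]. For $h>0$, (17) gives

$$J_\rho H(\rho,e+hv)\le\|\rho\|^2\|e+hv\|\le\|\rho\|^2\big(1+h\varphi(v)+C_Eh^s\big).$$

Take $h=\varepsilon_n^{1/4}$ and use (20). With $\vartheta=(s-1)/4$, we get

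$$J_\rho H(\rho,v)\le\|\rho\|^2\varphi(v)+O(\mu^2\varepsilon_n^\vartheta).$$

The value of $J_\rho$ on the left side of (21) is at least $\|\rho\|^2$. Hence, with $W=\|a\|^2+\|b\|^2$,

$$J_\rho(v)\le\|\rho\|^2\varphi(v)+\mu W+O(\mu^2\varepsilon_n^\vartheta).$$

Let $\Sigma_n=\|\rho_n\|^2+Q\|\rho_{n-1}\|^2$ and $k=2/(1+Q)$. By (17),

$$\Sigma_{n+1}-\Sigma_n=\|\rho\|^2-P\|\rho-a\|^2-Q\|\rho-b\|^2\le2J_\rho(v)-c_EQW.$$

Also $2\|\rho\|^2=k\Sigma_{n+1}+O(\mu\|a\|)$ and $\exp(-k\varphi(v))=1-k\varphi(v)+O(W)$. Combining these estimates,

$$\Sigma_{n+1}\exp(-k\varphi(v))\le\Sigma_n-c_EQW+O(\mu W)+O(\mu^2\varepsilon_n^\vartheta).$$

For small $\mu$, the terms in $W$ have a nonpositive sum. Note that $v=(\rho_{n+1}+Q\rho_n)-(\rho_n+Q\rho_{n-1})$. Therefore $Z_n=\Sigma_n\exp(-k\varphi(\rho_n+Q\rho_{n-1}))$ satisfies

$$Z_{n+1}\le Z_n+K_1\mu^2\varepsilon_n^\vartheta,\tag{22}$$

where $K_1$ does not depend on $\mu$. Moreover $\Sigma_m/2\le Z_m\le2\Sigma_m$ for $1\le m\le n+1$.

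*Step 3: conclusion.* For $0<h_0<1$, consider the interval of integers

$$\mathcal I=\{n\ge3:\ \ell_n\le h_0,\ \eta\le h_0\ell_n\},$$

which may be empty. Geometric decay of $\ell_n$ gives $\sum_{\mathcal I}\varepsilon_n^\vartheta=O(h_0^\vartheta)$. Fix $h_0$ so that $K_1\sum_{\mathcal I}\varepsilon_n^\vartheta\le1/16$ for every $\eta$. Next fix $M$ with $(2/3)^{M-1}\le h_0/4$. Then fix $\mu\le1/(3M+5)$ small enough for (22).

Let $n_1$ be the first $n\ge3$ with $\ell_n\le h_0$. By Lemma 4.2, we can choose $u_E$ so that $\|\rho_m\|\le\mu/8$ for $m\le n_1$. Then $Z_{n_1}\le\mu^2/16$.

Suppose that $n\in\mathcal I$ and $\|\rho_m\|\le\mu/2$ for $m\le n$. Lemma 4.2 gives $\|\rho_{n+1}\|\le\mu$. Summing (22) gives $Z_{n+1}\le\mu^2/8$, so in fact $\|\rho_{n+1}\|\le\mu/2$. If $\eta=0$, this induction never stops, and $\|x_n-\xi\|\le2\ell_n\to0$.

If $\eta>0$, it reaches the first $n_2\ge n_1$ outside $\mathcal I$, where $\ell_{n_2}<\eta/h_0$. Lemma 4.2 keeps $\|\rho_n\|\le1/5$ for $M$ more steps. For $n=n_2+M-1$ and $n=n_2+M$ we then have $\|x_n-\xi\|\le2\ell_n\le\eta/2$. Since $(1-t_*)\Psi(t_*-\eta/2)\ge\eta$, formula (6) gives

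$$\|S_f(x,y)-\xi\|\le\|x-\xi\|\,\|y-\xi\|/\eta\qquad\text{for }x,y\in B(\xi,\eta/2).$$

So the sequence stays in this ball and converges to $\xi$. ∎

## 6. Concluding Discussions

The robust $\alpha$ theorem for Secant maps holds for every $\alpha<3-2\sqrt2$, the same threshold as for Newton's method. In units of $1/\gamma$, the largest radius valid in all Banach spaces has order $1/\log(1/(\alpha_*-\alpha))$. In Euclidean spaces one radius, independent of the dimension, serves up to and including $\alpha_*$.

We have not computed the constants $K$ and $u_E$ of Section 5. Proposition 4.4 shows that $R(\alpha)$ is not the exact radius at $\alpha=0$. The exact radius, and the analogue of Theorem 5.3 in $L^p$ for $p>2$, are left open.
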